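# A SHORT PROOF FOR THE SHRINKING PROJECTION METHOD WITH ALLOWABLE RANGES FOR ZERO POINT PROBLEMS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the strong convergence theorems of Ibaraki and Kajiba [8] for a maximal monotone operator that has a zero point. As in [8], the space is reflexive, smooth and strictly convex with the Kadec–Klee property, and for the resolvents of types (Q) and (R) its norm is Fréchet differentiable. One chain of inequalities identifies the limit for both types (P) and (Q), without any proof that the resolvent values converge. Type (R) follows by duality. The resolvent parameters need only satisfy $\limsup_n r_n>0$.

**KEYWORDS:** Shrinking projection method, allowable range, maximal monotone operator, resolvent, Kadec–Klee property

**AMS Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

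The shrinking projection method dates from 2008, when Takahashi, Takeuchi and Kubota [18] approximated fixed points in a Hilbert space by projecting one point onto a decreasing sequence of convex sets. In 2009, Kimura and Takahashi [11] treated Banach spaces by first proving that the projections converge and then identifying their limit. In 2012, Kimura [10] admitted nonsummable errors in the projections. In 2019, Takeuchi [19] let the next iterate be any point of a prescribed set, its allowable range. In 2025, Ibaraki [7] carried this method over to mappings of types (Q) and (R).

Our subject is the zero point problem $0\in Au$ for a maximal monotone operator $A$. Rockafellar [15] proved weak convergence of the proximal point algorithm for this problem in a Hilbert space in 1976. In 2000, Solodov and Svaiter [16] obtained strong convergence by adding projections onto intersections of half-spaces; see [9] for Banach spaces. In 2025, Ibaraki and Kajiba applied Takeuchi's method to the problem. Their first theorem reads as follows, in the notation of Section 2.

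**Theorem 1.1** ([8, Theorem 3.3]). *Suppose that $E$ is a reflexive, smooth, strictly convex Banach space with the Kadec–Klee property, that $A\subset E\times E^*$ is maximal monotone with $A^{-1}0\ne\emptyset$, and that $r_n>0$ and $\liminf_n r_n>0$. Starting from $x_0,u_1\in E$, $C_1=D_1=E$ and $x_1=x_0$, put*

$$
\begin{aligned}
y_n&=P_{r_n}u_n,\qquad C_{n+1}=\{z\in C_n:\langle y_n-z,J(u_n-y_n)\rangle\ge0\},\\
x_{n+1}&=P_{C_{n+1}}x_0,\qquad D_{n+1}=\{y\in C_n:\|x_0-y\|\le\|x_0-x_{n+1}\|,\ y\ne u_n\},
\end{aligned}
$$

*and choose $u_{n+1}\in D_{n+1}$ as long as this is possible. If the procedure never stops, then $x_n$ and $u_n$ tend to $P_{A^{-1}0}x_0$ in norm. If it stops with $D_k=\emptyset$, then $u_{k-1}\in A^{-1}0$.*

They proved analogous theorems for the resolvents of types (Q) and (R) when the norm is also Fréchet differentiable [8, Theorems 4.3 and 5.1]. In their proofs, a lemma of Takeuchi provides a limit $q$ of $\{u_n\}$. They then prove that $y_n\to q$ and pass to the limit in the graph of $A$. This is done separately for types (P) and (Q). For type (Q) it takes a second weak compactness argument and a second use of the Kadec–Klee property.

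In this paper we prove all three theorems without that step. We apply the monotonicity of $A$ to $y_n$ and a single test point $z$, the value at $q$ of a resolvent with a small parameter. This shows that a distance-like quantity $\Phi(z,q)$ is at most half of itself, so that $z=q$ is a zero point. The argument is the same for types (P) and (Q), and it also covers the case in which the procedure stops. No lemma of [8] or [19] is assumed.

## 2. Preliminaries

Throughout, $E$ is a real Banach space that is reflexive, smooth and strictly convex, and $\to$ denotes norm convergence. The duality mapping $J$ assigns to $x\in E$ the unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The Kadec–Klee property says that weak convergence of $\{w_n\}$ to $w$, together with $\|w_n\|\to\|w\|$, implies $w_n\to w$. We use these textbook facts; see [4, 17].

- $J$ is an odd bijection of $E$ onto $E^*$, and its inverse is the duality mapping of $E^*$.
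- If the norm of $E$ is Fréchet differentiable, then $J$ is norm-to-norm continuous.
- A nonempty closed convex set $C\subset E$ is weakly closed and has exactly one point $P_Cx$ nearest to a given $x\in E$.
- A Banach space is reflexive and strictly convex with the Kadec–Klee property exactly when its dual norm is Fréchet differentiable. This is needed only in Section 4.

Following [1, 9], put

$$
V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 .
$$

If $V(x,y)=0$, then $\|x\|=\|y\|$ and $\langle x+y,Jy\rangle=2\|y\|^2$, so $x=y$ by strict convexity. The inequality $V\ge0$ can be written as

$$
2\langle x-y,Jy\rangle\le\|x\|^2-\|y\|^2. \tag{2.1}
$$

A set $A\subset E\times E^*$ is monotone if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. It is maximal monotone if, in addition, it has no proper monotone extension. In that case $A^{-1}0$ is closed and convex. Moreover, by the theorem of Browder and Rockafellar [6, 14], for every $r>0$ and $u\in E$ each of the inclusions

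$$
J(u-y)\in rAy,\qquad\qquad Ju-Jy\in rAy
$$

has exactly one solution $y$. The solutions are written $P_ru$ and $Q_ru$, respectively, and $P_r$ and $Q_r$ are the resolvents of types (P) and (Q). Likewise, for a maximal monotone $B\subset E^*\times E$, the resolvent of type (R) assigns to $u$ the unique solution $y=R_ru$ of $u-y\in rBJy$; see [2].

## 3. Convergence theorem for the resolvents of Types (P) and (Q)

Let $A\subset E\times E^*$ be maximal monotone. Fix either row of the following table for the whole section.

| Type | $T_r$ | $G(y,u)$ | $\Phi(y,u)$ | Further assumption on $E$ |
|---|---|---|---|---|
| (P) | $P_r$ | $J(u-y)$ | $\frac12\Vert y-u\Vert^2$ | none |
| (Q) | $Q_r$ | $Ju-Jy$ | $\frac12V(y,u)$ | Fréchet differentiable norm |

By the definition of the resolvents,

$$
\tfrac1r\,G(T_ru,u)\in AT_ru. \tag{3.1}
$$

Two lemmas precede the theorem. The first lists elementary properties of $\Phi$, and the second contains the main argument. Neither requires the Kadec–Klee property.

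**Lemma 3.1.** *For $u,w,y\in E$, the following hold.*

1. *$2\Phi(y,u)\ge(\|y\|-\|u\|)^2$, and $\Phi(y,u)=0$ if and only if $y=u$.*
2. *$\langle y-w,G(y,u)\rangle\le\Phi(w,u)-\Phi(y,u)$.*
3. *If $u_n\to q$ and $\{w_n\}$ is bounded, then $\Phi(w_n,u_n)-\Phi(w_n,q)\to0$.*

*Proof.* For type (P), (1) and (3) follow from the triangle inequality, and (2) is (2.1) for the pair $w-u$, $y-u$.

For type (Q), (1) was shown in Section 2. To get (2), write (2.1) for the pair $w$, $y$ and subtract $2\langle w-y,Ju\rangle$ from both sides. The difference in (3) equals $\frac12(\|u_n\|^2-\|q\|^2)-\langle w_n,Ju_n-Jq\rangle$, which tends to $0$ because $J$ is continuous. □

**Lemma 3.2.** *Let $u_n\to q$ and $y_n=T_{r_n}u_n$, where $r_n>0$ and $\limsup_n r_n>0$. If $\langle y_n-q,G(y_n,u_n)\rangle\ge0$ for every $n$, then $q\in A^{-1}0$.*

*Proof.* The hypothesis and Lemma 3.1 (2), (3) give

$$
0\le\Phi(y_n,u_n)\le\Phi(q,u_n)\to0 .
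$$

Hence $\{y_n\}$ is bounded by Lemma 3.1 (1), and $\Phi(y_n,q)\to0$ by Lemma 3.1 (3).

Choose $s>0$ such that $r_n\ge2s$ for infinitely many $n$, and put $z=T_sq$. For these $n$,

$$
\Phi(z,q)-\Phi(y_n,q)\ \le\ \langle y_n-z,G(z,q)\rangle\ \le\ \frac{s}{r_n}\langle y_n-z,G(y_n,u_n)\rangle\ \le\ \frac12\Phi(z,u_n). \tag{3.2}
$$

The middle inequality is the monotonicity of $A$, in view of (3.1). The outer two follow from Lemma 3.1 (2), with $\Phi\ge0$ and $s/r_n\le\frac12$ used in the last. In the limit, $\Phi(z,q)\le\frac12\Phi(z,q)$. Thus $z=q$, and (3.1) gives $0=\frac1sG(q,q)\in Aq$. □

**Theorem 3.3.** *Suppose that $E$ is a reflexive, smooth, strictly convex Banach space with the Kadec–Klee property. For type (Q), suppose also that its norm is Fréchet differentiable. Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\neq\emptyset$, and let $r_n>0$ with $\limsup_n r_n>0$. Starting from $x_0,u_1\in E$, $C_1=D_1=E$ and $x_1=P_{C_1}x_0$, put*

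$$
\begin{aligned}
y_n&=T_{r_n}u_n,\\
C_{n+1}&=\{z\in C_n:\langle y_n-z,G(y_n,u_n)\rangle\ge0\},\\
x_{n+1}&=P_{C_{n+1}}x_0,\\
D_{n+1}&=\{y\in C_n:\|x_0-y\|\le\|x_0-x_{n+1}\|,\ y\ne u_n\},
\end{aligned}
$$

*and choose any $u_{n+1}\in D_{n+1}$ as long as this is possible. Then one of two cases occurs.*

- (i) *No $D_n$ is empty, and both $x_n$ and $u_n$ tend to $P_{A^{-1}0}x_0$ in norm.*
- (ii) *The procedure stops with $D_k=\emptyset$ for some $k\ge2$, and $u_{k-1}=P_{A^{-1}0}x_0\in A^{-1}0$.*

*Proof.* Each $C_n$ is defined by continuous affine inequalities. Every zero point of $A$ satisfies them, by (3.1) and monotonicity. So $C_n$ is a closed convex set containing $A^{-1}0$, the point $x_n$ exists, and only an empty $D_k$ can stop the procedure.

(i) Suppose that no $D_n$ is empty. Put $C=\bigcap_nC_n\supset A^{-1}0$ and $q=P_Cx_0$. Let $\{w_n\}$ be either $\{x_n\}$ or $\{u_{n+1}\}$. Since $q$ lies in every $C_n$, the construction gives

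$$
w_n\in C_n,\qquad\|w_n-x_0\|\le\|q-x_0\| .
$$

By reflexivity, every subsequence of $\{w_n\}$ has a further subsequence $\{w_{n_i}\}$ with a weak limit $w$. The sets $C_n$ are decreasing and weakly closed, so $w\in C$. Therefore

$$
\|q-x_0\|\le\|w-x_0\|\le\liminf_i\|w_{n_i}-x_0\|\le\limsup_i\|w_{n_i}-x_0\|\le\|q-x_0\| .
$$

Uniqueness of the nearest point gives $w=q$, and the Kadec–Klee property, applied to $w_{n_i}-x_0$, gives $w_{n_i}\to q$. Hence $x_n\to q$ and $u_n\to q$.

Since $q\in C_{n+1}$ for all $n$, Lemma 3.2 shows that $q\in A^{-1}0$. As $q$ is nearest to $x_0$ in the larger set $C$, it equals $P_{A^{-1}0}x_0$.

(ii) Suppose that $D_k=\emptyset$. Then $u_{k-1}=x_k$, for otherwise $x_k$ would belong to $D_k$. In particular $u_{k-1}\in C_k$. Lemma 3.2, applied to the constant sequences with values $u_{k-1}$ and $r_{k-1}$, gives $u_{k-1}\in A^{-1}0$. This point is nearest to $x_0$ in $C_k\supset A^{-1}0$, so it equals $P_{A^{-1}0}x_0$. □

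The two rows of the table yield Theorems 3.3 and 4.3 of [8], respectively.

**Remark 3.4.** The argument for $w_n\to q$ is known. It reproves the strong convergence part of Takeuchi's lemma [19], which is quoted without proof as [8, Lemma 2.2]; see also Tsukada [20] and Martinez-Yanes and Xu [12]. The plan of proving convergence before identifying the limit follows [11], and it is why a condition on a subsequence of the parameters suffices. See [5] for an abstract Hilbert space version.

Describing proximal steps by a general distance-like function is also common; see, for instance, [3]. The chain (3.2) adapts the classical comparison of two resolvents, which shows in a Hilbert space that $\|u-(I+rA)^{-1}u\|$ is nondecreasing in $r$. The contribution here is to make this comparison at two different points, $q$ and $u_n$, and to use it in place of the convergence of $\{y_n\}$.

## 4. Convergence theorem for the resolvents of Type (R)

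As in [8], type (R) is type (Q) in the dual space; see also [2]. We write $P^*_K$ for the metric projection of $E^*$ onto $K$. The next theorem contains [8, Theorem 5.1].

**Theorem 4.1.** *Suppose that $E$ is a reflexive, strictly convex Banach space with the Kadec–Klee property and a Fréchet differentiable norm. Let $B\subset E^*\times E$ be maximal monotone with $B^{-1}0\ne\emptyset$, and let $r_n>0$ with $\limsup_n r_n>0$. Starting from $x_0,u_1\in E$, $C_1=D_1=E$ and $x_1=J^{-1}P^*_{JC_1}Jx_0$, put*

$$
\begin{aligned}
y_n&=R_{r_n}u_n,\\
C_{n+1}&=\{z\in C_n:\langle u_n-y_n,Jy_n-Jz\rangle\ge0\},\\
x_{n+1}&=J^{-1}P^*_{JC_{n+1}}Jx_0,\\
D_{n+1}&=\{y\in C_n:\|Jx_0-Jy\|\le\|Jx_0-Jx_{n+1}\|,\ y\ne u_n\},
\end{aligned}
$$

*and choose any $u_{n+1}\in D_{n+1}$ as long as this is possible. With $p=J^{-1}P^*_{B^{-1}0}Jx_0$, one of two cases occurs.*

- (i) *No $D_n$ is empty, and both $x_n$ and $u_n$ tend to $p$ in norm.*
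- (ii) *The procedure stops with $D_k=\emptyset$ for some $k\ge2$, and $u_{k-1}=p\in(BJ)^{-1}0$.*

*Proof.* Apply the last fact in the list of Section 2 to $E$ and to $E^*$. It shows that $E^*$ has all four properties assumed of $E$. In particular, its duality mapping $J^{-1}$ is continuous.

The inclusion $u-y\in rBJy$ can be written as $J^{-1}(Ju)-J^{-1}(Jy)\in rB(Jy)$. So $JR_ru$ is the value at $Ju$ of the type (Q) resolvent of $B$ on $E^*$. Since $J$ is a bijection, $Jy_n$, $JC_n$, $Jx_n$, $JD_n$ and $Ju_n$ are generated by the type (Q) procedure of Theorem 3.3 for $B$, started from $Jx_0$ and $Ju_1$. Applying $J^{-1}$ to the conclusions of that theorem gives (i) and (ii). □

## 5. Applications

Theorem 3.3 gives one statement on convex minimization that contains Corollaries 6.1 and 6.2 of [8].

**Corollary 5.1.** *Fix type (P) or (Q), and let $E$ and $\{r_n\}$ satisfy the corresponding assumptions of Theorem 3.3. Let $f:E\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex, with a nonempty set $M$ of minimizers. Run the procedure of Theorem 3.3 with*

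$$
y_n=\operatorname*{argmin}_{y\in E}\Big\{f(y)+\frac1{r_n}\Phi(y,u_n)\Big\}.
$$

*If it never stops, then $x_n\to P_Mx_0$ and $u_n\to P_Mx_0$. If it stops with $D_k=\emptyset$, then $u_{k-1}=P_Mx_0$.*

*Proof.* The subdifferential $A=\partial f$ is maximal monotone [13], and $A^{-1}0=M$. For $y=T_ru$ and $w\in E$, (3.1) and Lemma 3.1 (2) give

$$
r\big(f(y)-f(w)\big)\le\langle y-w,G(y,u)\rangle\le\Phi(w,u)-\Phi(y,u).
$$

So $T_ru$ minimizes $f+\frac1r\Phi(\cdot,u)$. It is the only minimizer because $\Phi(\cdot,u)$ is strictly convex. Thus $y_n=T_{r_n}u_n$, and Theorem 3.3 applies. □

## 6. Conclusions

We have proved the three convergence theorems of [8] under their original assumptions on the space and the operator. The proof also weakens $\liminf_n r_n>0$ to $\limsup_n r_n>0$, and it shows that a procedure which stops returns the point to which a nonstopping one converges.

The simplification lies in the identification of the limit. The chain (3.2) replaces the two separate arguments of [8, Lemmas 3.2 and 4.2], and its constant case replaces the two stopping arguments. For type (P) alone, the identification in [8] was already brief, and the gain is that it no longer needs a proof of its own.

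For type (Q), and hence type (R), a whole stage disappears. We extract no weakly convergent subsequence of $\{y_n\}$, use no weak lower semicontinuity of $V$, and prove convergence of neither $\{y_n\}$ nor $\{Jy_n\}$. Accordingly, Lemma 3.2 holds without the Kadec–Klee assumption made in [8, Lemma 4.2]. That property enters the proof of Theorem 3.3 only once, in the convergence of the iterates.
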